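\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ext}{Ext}

\begin{document}
\title{Minimax Bayesian Regression on Compact Manifolds\\ via Brownian Motion on the Space of Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
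\maketitle

\begin{abstract}
This paper develops a contraction theory for an analogue of Gaussian process priors with values in a compact Riemannian manifold $M$. The predictor lies in $[0,1]^d$ and the response is generated by the heat kernel, as in the model of Wang and Lerman. The prior is the law of a Brownian motion on $C([0,1]^d,M)$ driven by a covariance kernel of Mat\'ern type. For every $M$, every $d$ and every Sobolev smoothness $\beta>d/2$, a suitably tuned prior gives the minimax $L_2$ contraction rate $n^{-\beta/(2\beta+d)}$, with no logarithmic factor, and also gives $L_\infty$ consistency. The rate can be attained without knowing $\beta$. On every $M$ and for all H\"older exponents $\beta>0$, it is attained by the tempered posteriors of one fixed prior, and by the ordinary posterior of an $n$-dependent reweighting of that prior. On homogeneous spaces, the ordinary posterior of an $n$-dependent mixture, without reweighting, adapts over any compact range of Sobolev exponents above $d/2$. These results rest on a new small ball estimate for heat kernel measures on spaces of maps. In contrast, a fixed wrapped Gaussian process with $C^1$ paths from $[0,1]^2$ to $\Sb^2$ contracts no faster than $n^{-1/4}$ at some smooth function.
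\end{abstract}

\section{Introduction}

Directions, rotations, subspaces and planar shapes are points of compact manifolds, and they often appear as responses in regression problems. The predictor frequently has several coordinates. The orientation of a crystal is recorded across a specimen, and the shape of an organ is studied as a function of age and clinical scores.

For vector-valued responses, the standard nonparametric Bayesian tool is the Gaussian process. Its covariance kernel sets the smoothness, and the posterior contracts at the minimax rate when the kernel is well chosen~\cite{VZ08,VZ11}. This theory extends to manifold-valued \emph{predictors}~\cite{CKP,RBTR}. For manifold-valued \emph{responses} there are frequentist estimators with known rates~\cite{LSZD,PM,CH}, but the Bayesian theory is much less complete, because Gaussian processes require a linear structure. Wang and Lerman~\cite{WL} addressed this by using the path of a Brownian motion (BM) on the manifold as a prior. For a discretized version they obtained the rate $n^{-1/4+\eps}$ at Lipschitz curves, and they asked about $L_\infty$ convergence and smoother priors. Their construction requires a scalar predictor, as does the rolled Gaussian process of~\cite{PBLK}. Wrapped and intrinsic Gaussian processes~\cite{MF,WLDS} push a Gaussian field through the exponential map. Consistency is proved in~\cite{WLDS} under the assumption of an infinite injectivity radius, which no compact manifold satisfies.

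The goal of this paper is to obtain the optimal rates of Gaussian process regression on every compact manifold, for arbitrarily high smoothness and any number of predictors. We keep the principle of~\cite{WL} that the heat kernel should replace the Gaussian distribution, but we apply it to the whole regression function. The Brownian motion then runs in the space of maps, and its time is no longer the predictor.

\subsection{Setting for Regression with Manifold-Valued Responses}

The predictor $t\in T=[0,1]^d$ has a distribution $\nu$ whose Lebesgue density is bounded away from zero and infinity. The response lies in a smooth, compact, connected Riemannian manifold $M$ without boundary, of dimension $D\ge1$. Let $\PP=C(T,M)$. For $f\in\PP$ put
\[
p_f(t,x)=p_{\sigma^2}(f(t),x),
\]
where $p_{\sigma^2}$ is the transition density of BM on $M$ at a known time $\sigma^2>0$. The data $\DD_n=\{(t_i,x_i)\}_{i=1}^n$ are i.i.d.\ with density $p_{f_0}$ with respect to $\nu\otimes\mathrm{vol}$, and $\E_{f_0}$ denotes expectation over the data. The error is measured by
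\[
d_2(f,f_0)^2=\int_T\dist_M(f(t),f_0(t))^2\,d\nu(t),\qquad
d_\infty(f,f_0)=\max_{t\in T}\dist_M(f(t),f_0(t)).
\]

We fix a smooth embedding $M\subset\R^q$. Then $d_2(f,f_0)\asymp\|f-f_0\|_2$, where $\|\cdot\|_2$ is the norm of $L_2(\nu)$. The Sobolev space $H^m(T)$ carries the restriction norm from $H^m(\R^d)$. We consider the Sobolev and H\"older classes
\begin{align*}
\HH^\beta(B)&=\{f\in\PP:\|f\|_{H^\beta}\le B\},\quad\beta>d/2,\\
\CC^\beta(B)&=\{f\in\PP:\|f\|_{C^\beta}\le B\},\quad\beta>0.
\end{align*}
Both are equicontinuous. For large enough $B$, no estimator converges on them faster than
\[
\eps_n(\beta)=n^{-\beta/(2\beta+d)}
\]
(see Remark~\ref{rem:minimax}). The image of $f_0$ is unrestricted and may be all of $M$.

\subsection{Bayesian Perspective: Priors Based on Brownian Motion on $\PP$}

\subsubsection{Covariance Kernels}

A covariance kernel $K$ on $T$ has \emph{order} $m>d/2$ if its reproducing kernel Hilbert space $\Hb$ is $H^m(T)$, with an equivalent norm. The main example is the Mat\'ern kernel
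\[
K_m(t,t')=(2\pi)^{-d}\int_{\R^d}e^{i\omega\cdot(t-t')}(1+|\omega|^2)^{-m}\,d\omega ,
\]
for which the two norms are equal. For $d=1$, another example is the covariance of $(m-1)$-fold integrated BM with independent standard Gaussian initial conditions.

Let $\mu_1\ge\mu_2\ge\dots>0$ be the eigenvalues of $K$ on $L_2(\nu)$. For $\lambda>0$ define
\begin{equation}\label{eq:N}
N_\lambda(u)^2=\min_{h\in\Hb}\big\{\|u-h\|_2^2+\lambda\|h\|_{\Hb}^2\big\},\qquad
\Gamma(\lambda)=\sum_j\log(1+\mu_j/\lambda).
\end{equation}
For vector-valued $u$, we sum $N_\lambda^2$ over the coordinates. These are the approximation error and the information gain that govern real-valued Gaussian process regression (compare~\cite{VZ08,SKF}).

\subsubsection{The Heat Kernel Prior on $\PP$}

Let $X_1,\dots,X_k$ be smooth vector fields that span every tangent space of $M$. Let $W^1,\dots,W^k$ be independent centered Gaussian processes with
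\[
\E\,W^a_r(t)W^a_{r'}(t')=\min(r,r')\,K(t,t').
\]
For each $t\in T$, let $\Phi^t_r:M\to M$ be the flow of the Stratonovich equation
\begin{equation}\label{eq:sde}
d\Phi^t_r(x)=\sum_{a=1}^kX_a(\Phi^t_r(x))\circ dW^a_r(t),\qquad\Phi^t_0(x)=x .
\end{equation}
These flows act on $\PP$ by $(\Phi_rf)(t)=\Phi^t_r(f(t))$. We identify points of $M$ with constant maps. For $0<s\le1$, the \emph{heat kernel prior} $\Pi_{K,s}$ is the law of $\Phi_s\xi$, where $\xi$ is uniform on $M$ and independent of $W$.

There are two natural choices of vector fields.
\begin{itemize}
\item For any $M$, embed it isometrically and let $X_a$ be the tangential projection of the $a$th coordinate vector. Then $\sum_aX_a^2=\Delta$~\cite[Section~3.1]{Hsu}, so $\Phi_s^t(x)$ has the heat kernel density $p_{sK(t,t)}(x,\cdot)$.
\item In the \emph{homogeneous case}, $M$ is an orbit of a compact connected group $G\subset O(q)$ and $X_a(x)=J_ax$. Here $J_1,\dots,J_k$ is a basis of the Lie algebra, orthonormal for an $\mathrm{Ad}$-invariant inner product. Every compact connected homogeneous Riemannian manifold has such an embedding~\cite{Mostow}, and $\sum_aX_a^2$ is the Laplacian of the normal homogeneous metric. This case includes spheres, rotation groups, Stiefel and Grassmann manifolds, and planar shape spaces.
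\end{itemize}

The process $r\mapsto\Phi_rf$ is classical in stochastic analysis~\cite{Bax,Mal,BE}. For $M=\R^D$ with the coordinate fields, $\Phi_s0$ is the Gaussian process with covariance $sK$. In the homogeneous case with the normal metric, $d=1$ and $K=1+\min(t,t')$, the prior $\Pi_{K,1}$ is the continuous BM prior of~\cite{WL}, because the heat kernel measure of a path group is Wiener measure (see~\cite[Section~2.2]{Pic}). As with a Gaussian process, the law of $(f(t_1),\dots,f(t_n))$ depends on $K$ only through the matrix $(K(t_i,t_j))_{i,j}$. It is simulated by running a diffusion on $M^n$.

\subsubsection{Posterior Distributions}

For a prior $\Pi$ and $0<\eta\le1$, let
\[
\Pi^{(\eta)}(df\mid\DD_n)\propto\prod_{i=1}^np_f(t_i,x_i)^\eta\,\Pi(df).
\]
For $\eta=1$ this is the \emph{posterior}, and we omit the superscript. For $\eta<1$ it is a \emph{tempered posterior}~\cite{Zhang,AR}. The posterior of $\Pi_n$ \emph{contracts at rate $\eps_n$ on} $\EE\subset\PP$ if, for some constant $C$,
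\[
\sup_{f_0\in\EE}\E_{f_0}\,\Pi_n\big(d_2(f,f_0)>C\eps_n\mid\DD_n\big)\longrightarrow0 .
\]

\subsection{Main Theorems: Minimax Contraction, Adaptation and Small Balls}

Unless the homogeneous case is specified, $M$, $d$ and the spanning vector fields are arbitrary.

\subsubsection{Contraction at the Minimax Rate}

\begin{theorem}\label{thm:rate}
Let $\beta>d/2$, let $K$ have order $\beta$, and let $s_n=n^{-d/(2\beta+d)}$. For every $B$, the posterior of $\Pi_{K,s_n}$ contracts at rate $\eps_n(\beta)$ on $\HH^\beta(B)$. It also contracts there with respect to $d_\infty$, at rate $n^{-\kappa}$ for some $\kappa=\kappa(\beta,d)>0$.
\end{theorem}

For the Lipschitz curves considered in~\cite{WL}, we may take $d=\beta=1$. The $d_2$ rate is then $n^{-1/3}$.

\subsubsection{Adaptation to Unknown Smoothness}

We use three mixtures of Mat\'ern heat kernel priors. Enumerate the rationals in $(d/2,\infty)$ as $m_1,m_2,\dots$. For $\iota=(i,j)$ with $i\ge1$ and $j\ge0$, let $\Pi_\iota=\Pi_{K_{m_i},2^{-j}}$, and take probability weights $w_\iota\propto i^{-4}(j+1)^{-4}$. Let $N_\iota$ and $\Gamma_\iota$ be the quantities~\eqref{eq:N} for $K_{m_i}$ and $\lambda=2^j/n$. The first two mixtures are
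\[
\Pi_{\rm mix}=\sum_\iota w_\iota\Pi_\iota,\qquad
\widetilde\Pi_n(df)\propto\sum_\iota w_\iota\,e^{-\Gamma_\iota-nN_\iota(f)^2}\,\Pi_\iota(df).
\]
The first does not depend on $n$. The reweighting in the second is mild: in the linear case, it turns a Gaussian prior with covariance $sK$ into a Gaussian prior with covariance between $sK/3$ and $sK$.

For the third mixture, fix $d/2<\beta_-<\beta_+<\infty$. Put $L_m=n^{d/(2m+d)}$ and
\[
\overline\Pi_n\propto\sum_me^{-L_m}\,\Pi_{K_m,1/L_m},\qquad
m\in\Big\{\beta_-+\frac{i}{\log n}:i=0,1,\dots\Big\}\cap[\beta_-,\beta_+].
\]

\begin{theorem}\label{thm:adapt}
Let $\EE$ be $\CC^\beta(B)$ with $\beta>0$, or $\HH^\beta(B)$ with $\beta>d/2$.
\begin{enumerate}
\item[(a)] For each $0<\eta<1$ there is a constant $C$ such that, for all $n$,
\[
\sup_{f_0\in\EE}\E_{f_0}\int d_2(f,f_0)^2\,\Pi^{(\eta)}_{\rm mix}(df\mid\DD_n)\le C\eps_n(\beta)^2 .
\]
\item[(b)] The posterior of $\widetilde\Pi_n$ contracts at rate $\eps_n(\beta)$ on $\EE$.
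\item[(c)] In the homogeneous case, the posterior of $\overline\Pi_n$ contracts at rate $\eps_n(\beta)$ on $\HH^\beta(B)$ for every $\beta\in[\beta_-,\beta_+]$.
\end{enumerate}
\end{theorem}

\subsubsection{Small Ball Probabilities}

Both theorems rest on part (a) of the next result. It says that $\Pi_{K,s}$ satisfies the same lower bound on the mass of $L_2$ balls as the Gaussian process with covariance $sK$.

\begin{theorem}\label{thm:ball}
Let $K$ have order $m>d/2$, and put $\alpha=m-d/2$.
\begin{enumerate}
\item[(a)] For every equicontinuous $\EE\subset\PP$ there is a constant $C$ such that, for all $f_0\in\EE$ and $s,\lambda\in(0,1]$,
\[
\Pi_{K,s}\big(\|f-f_0\|_2\le C\eps\big)\ge\exp\Big(-\frac{C\eps^2}{s\lambda}\Big),
\quad\text{where }\ \eps^2=N_\lambda(f_0)^2+\lambda+s\lambda\Gamma(\lambda).
\]
\item[(b)] In the homogeneous case, for fixed $s\in(0,1]$ and $f_0\in\CC^\alpha(B)$,
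\[
-\log\Pi_{K,s}\big(\|f-f_0\|_2\le\delta\big)\asymp\delta^{-d/\alpha}\qquad\text{as }\delta\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:oracle}
Let $K$ and $\EE$ be as in Theorem~\ref{thm:ball}(a), and let $0<\eta<1$. There is a constant $C$ such that, for all $n$, $s\in[1/n,1]$ and $f_0\in\EE$, with $\lambda=1/(ns)$,
\[
\E_{f_0}\int d_2(f,f_0)^2\,\Pi^{(\eta)}_{K,s}(df\mid\DD_n)\le C\Big(N_\lambda(f_0)^2+\lambda+\frac{\Gamma(\lambda)}n\Big).
\]
\end{corollary}

For $s=1$ and $f_0\in\CC^\beta(B)$, this gives the rate $n^{-\min(\alpha,\beta)/(2\alpha+d)}$, which is the rate known for real-valued Mat\'ern priors~\cite{VZ11}.

\subsubsection{Comparison with Wrapped Gaussian Processes}

A wrapped Gaussian process takes one geodesic step in place of the Brownian motion~\eqref{eq:sde}. This can cost a power of $n$, however smooth the kernel is.

\begin{proposition}\label{prop:wrapped}
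Let $d=2$ and $M=\Sb^2$, and let $\rho:T\to\Sb^2$ be smooth. Let $w$ be a Gaussian element of $C^1(T,\R^3)$ with $w(t)\in T_{\rho(t)}\Sb^2$, and let $\Pi$ be the law of $t\mapsto\exp_{\rho(t)}w(t)$. There are a $C^\infty$ map $f_0$ and a constant $c>0$ such that, for every $0<\eta\le1$,
\[
\liminf_{n\to\infty}\ \E_{f_0}\,\Pi^{(\eta)}\big(d_2(f,f_0)\le cn^{-1/4}\mid\DD_n\big)=0 .
\]
Moreover, $d_\infty(f,f_0)\ge\pi/2$ for $\Pi$-almost every $f$.
\end{proposition}

At the same $f_0$, parts (a) and (b) of Theorem~\ref{thm:adapt} give the rate $n^{-1/2+\eps}$ for every $\eps>0$.

\subsection{Main Contributions of This Work}

The first contribution is an optimal and adaptive contraction theory for a family of priors that extends both Mat\'ern processes and, on normal homogeneous spaces, the BM prior. We are not aware of an earlier minimax contraction theorem for responses in a general compact manifold that covers arbitrary smoothness and predictor dimension. Theorem~\ref{thm:rate} also shows that priors of arbitrarily high smoothness can converge in $L_\infty$, which addresses a question in~\cite[Section~6.2]{WL}. The choice of $s_n$ follows the rescaling of Gaussian priors in~\cite{MNP}, and weights like $e^{-L_m}$ appear in~\cite{GLV}.

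The second and main technical contribution is Theorem~\ref{thm:ball}. For a Gaussian measure, one estimates a centered ball and then moves it by the Cameron--Martin formula. No such formula is available here. Driver~\cite{Driver} proved quasi-invariance on loop groups, but Pickrell~\cite{Pic} expects it to fail for domains of dimension at least two, even when the target is a compact group. Instead, we run the process forward from a constant and backward from $f_0$, and show that the two halves nearly meet with sufficient probability. This combines three known ideas: the link between small balls and metric entropy~\cite{KL}, the classical lower bound for a symmetric heat kernel obtained by splitting time in half, and approximate coupling by a change of measure~\cite{ATW,HMS}.

The third contribution is a tail estimate in the homogeneous case (Lemma~\ref{lem:sieve}). It controls prior components that are much too smooth, and so allows the ordinary posterior to adapt without reweighting. The last contribution is Proposition~\ref{prop:wrapped}, which combines a degree obstruction with the lower bound method of Castillo~\cite{Cas}.

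\subsection{Organization of the Rest of the Paper}

Section~\ref{sec:rate} proves Theorem~\ref{thm:rate}, and along the way Theorem~\ref{thm:ball}(a) and Corollary~\ref{cor:oracle}. Section~\ref{sec:adapt} proves Theorem~\ref{thm:adapt}. Section~\ref{sec:sharp} proves Theorem~\ref{thm:ball}(b) and Proposition~\ref{prop:wrapped}. Section~\ref{sec:ext} treats unknown $\sigma^2$ and other noise models, and Section~\ref{sec:concl} lists what remains open.

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

Section~\ref{sec:criteria} reduces contraction to a prior mass condition and a sieve condition. Sections~\ref{sec:norm} and~\ref{sec:flow} show that the norm $N_\lambda$ behaves well under nonlinear maps and along the flow. Sections~\ref{sec:mass} and~\ref{sec:end} then verify the two conditions.

The constants $c,C$ may change from line to line. They may depend on the model, the vector fields, the kernel and the class $\EE$. They never depend on $n$, $s$, $\lambda$, a moment exponent $p$, or the particular $f_0\in\EE$. We write $N=N_\lambda$ and $\Gamma=\Gamma(\lambda)$. Balls in function spaces are closed $L_2(\nu)$ balls.

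\subsection{Relations between Distances, and Criteria for Contraction}\label{sec:criteria}

The following lemma is a variant of~\cite[Lemma~2.1]{WL}.

\begin{lemma}\label{lem:div}
Uniformly in $f,f_0\in\PP$,
\[
\int(\sqrt{p_f}-\sqrt{p_{f_0}})^2\ \asymp\ \int p_{f_0}\log\frac{p_{f_0}}{p_f}\ \asymp\ \int p_{f_0}\Big(\log\frac{p_{f_0}}{p_f}\Big)^2\ \asymp\ \|f-f_0\|_2^2 .
\]
\end{lemma}

\begin{proof}
Consider the smooth map $x\mapsto p_{\sigma^2}(x,\cdot)\in L_2(M)$. Its inner product with a Laplace eigenfunction $\phi$ is a fixed nonzero multiple of $\phi(x)$. Linear combinations of eigenfunctions are dense in $C^1(M)$, so the map is an injective immersion. Since $M$ is compact, it is bi-Lipschitz. The heat kernel is bounded above and below by positive constants. Hence each of the three integrals is comparable to $\int(p_f-p_{f_0})^2$, and thus to $\|f-f_0\|_2^2$.
\end{proof}

\begin{remark}\label{rem:minimax}
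By Lemma~\ref{lem:div}, the usual lower bound argument with disjoint bumps~\cite[Section~2.6]{Tsy} applies to functions with values in a short geodesic. It gives the lower bound $c\,\eps_n(\beta)$ whenever $B$ exceeds the norm of some constant map.
\end{remark}

We consider two conditions on a sequence of priors $\Pi_n$.
\begin{itemize}
\item[(PM)] There is $C_0$ such that $\Pi_n(\|f-f_0\|_2\le C_0\eps_n)\ge e^{-C_0n\eps_n^2}$ for all $f_0\in\EE$ and all large $n$.
\item[(S)] For every $b\ge1$ there are $C_b$ and Borel sets $\Sc_n$ such that, for large $n$, $\Pi_n(\Sc_n^c)\le e^{-bn\eps_n^2}$ and $\Sc_n$ is covered by $e^{C_bn\eps_n^2}$ balls of radius $C_b\eps_n$.
\end{itemize}

\begin{lemma}\label{lem:criteria}
(i) Suppose that $\eps_n\to0$, $n\eps_n^2\to\infty$, and {\rm(PM)} and {\rm(S)} hold. Then the posterior contracts at rate $\eps_n$ on $\EE$. If $b$ is large enough, then also $\sup_{f_0\in\EE}\E_{f_0}\Pi_n(\Sc_n^c\mid\DD_n)\to0$.

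(ii) If the inequality in {\rm(PM)} holds for given $n$ and $f_0$, and $0<\eta<1$, then $\E_{f_0}\int d_2(f,f_0)^2\,\Pi_n^{(\eta)}(df\mid\DD_n)\le C\eps_n^2$. Here $C$ depends only on $C_0$, $\eta$ and the model.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:div}, part (i) is~\cite[Theorems~8.9 and~8.20]{GV}. The bounds in those proofs depend on $f_0$ only through the constants in the hypotheses, which gives the uniformity.

For (ii) we use the following inequality from~\cite{Zhang,AR}. If the Kullback--Leibler divergence $\int p_{f_0}\log(p_{f_0}/p_f)$ is at most $\delta^2$ for all $f$ in a set $U$, then
\[
\E_{f_0}\int\Big(-\log\int p_f^\eta\,p_{f_0}^{1-\eta}\Big)\,\Pi_n^{(\eta)}(df\mid\DD_n)\le\eta\delta^2-\frac{\log\Pi_n(U)}n .
\]
The integrand is at least $\min(\eta,1-\eta)\int(\sqrt{p_f}-\sqrt{p_{f_0}})^2$. Take $U$ to be the ball in (PM) and apply Lemma~\ref{lem:div}.
\end{proof}

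\subsection{The Norm $N_\lambda$: Covering Numbers and Compositions}\label{sec:norm}

Let $K$ have order $m$ and put $\gamma=\frac12\min(1,m-d/2)$. The Sobolev embedding and the standard eigenvalue bound $\mu_j\le Cj^{-2m/d}$ give
\begin{equation}\label{eq:basic}
\|h\|_{C^\gamma}\le C\|h\|_{\Hb},\qquad\Gamma(\lambda)\le C\lambda^{-d/(2m)} .
\end{equation}
If $u_j$ are the coefficients of $u$ in an orthonormal eigenbasis of $K$, then
\begin{equation}\label{eq:spectral}
N(u)^2=\sum_j\frac{\lambda}{\lambda+\mu_j}\,|u_j|^2 .
\end{equation}
Thus $N$ is a Hilbert norm with $N(u)\le\|u\|_2$ and $N(h)\le\sqrt\lambda\,\|h\|_{\Hb}$. The minimizer in~\eqref{eq:N} is a bounded linear function of $u$.

\begin{lemma}\label{lem:cover}
For all $\lambda,\eps>0$, the set $\{u\in L_2(\nu;\R^l):N(u)\le\eps\}$ is covered by at most $e^{3l\Gamma}$ balls of radius $2\eps$.
\end{lemma}

\begin{proof}
Let $I=\{j:\mu_j>\lambda\}$, so that $|I|\le\Gamma/\log2$. By~\eqref{eq:spectral}, the coordinates outside $I$ have total squared norm at most $2\eps^2$. The coordinates in $I$ lie in an ellipsoid with semi-axes $\eps\sqrt{1+\mu_j/\lambda}\ge\eps$, each repeated $l$ times. By comparing volumes, a maximal $\eps$-separated subset of this ellipsoid has at most
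$3^{l|I|}\prod_{j\in I}(1+\mu_j/\lambda)^{l/2}\le e^{3l\Gamma}$
points. These points are the centers of the required cover.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $0<\lambda\le1$.
\begin{enumerate}
\item[(i)] If $\psi:\R^l\to\R$ is smooth and $\|u\|_\infty\le B$, then
\[
N(\psi(u))\le C_{\psi,B}\big(|\psi(0)|\sqrt\lambda+N(u)\big).
\]
\item[(ii)] For bounded $u$ and $w$, $N(uw)\le C\big(\|u\|_\infty N(w)+\|w\|_\infty N(u)\big)$.
\item[(iii)] $N(f)\le C\lambda^{\beta/(2m)}$ on $\HH^\beta(B)$ if $\beta\le m$, and on $\CC^\beta(B)$ if $\beta<m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in L_2(\R^d)$ and $A\ge1$, write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and
\[
Q^m_A(v)^2=\int\min\big(1,\langle\omega\rangle/A\big)^{2m}\,|\hat v(\omega)|^2\,d\omega .
\]
Let $S_A$ be the Fourier multiplier $\chi(\omega/A)$, where $\chi\in C_c^\infty$ equals one on the unit ball. It is bounded on $L_\infty$ uniformly in $A$, and
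\begin{equation}\label{eq:split}
\|v-S_Av\|_{L_2}+A^{-m}\|S_Av\|_{H^m}\le CQ_A^m(v).
\end{equation}
Let $\Ext$ be Stein's extension operator for the cube~\cite[Chapter~VI]{Stein}. It is bounded on $L_2$, on $L_\infty$ and, by interpolation, on $H^m$. For $A=\lambda^{-1/(2m)}$ we have
\begin{equation}\label{eq:NQ}
N(v|_T)\le CQ^m_A(v),\qquad Q^m_A(\Ext u)\le CN(u).
\end{equation}
The first inequality follows from~\eqref{eq:split}. For the second, write $u=(u-h)+h$ with $h$ the minimizer in~\eqref{eq:N}.

Fix an integer $j\ge m+1$ and suppose that $\psi(0)=0$. Moser's inequality states that $\|\psi(v)\|_{H^j}\le C\|v\|_{H^j}$, where $C$ depends on $v$ only through a bound on $\|v\|_\infty$~\cite[Lemma~A.9]{Tao}. Together with~\eqref{eq:split} for the exponent $j$, it gives, for bounded $v\in L_2$ and all $A'\ge1$,
\[
Q^j_{A'}(\psi(v))\le\|\psi(v)-\psi(S_{A'}v)\|_{L_2}+(A')^{-j}\|\psi(S_{A'}v)\|_{H^j}\le CQ^j_{A'}(v).
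\]
Summing geometric series at each frequency shows that
\[
Q_A^m(v)^2\asymp\sum_{i\ge0,\ 2^i\le A}(2^i/A)^{2m}\,Q^j_{2^i}(v)^2 .
\]
Hence $Q^m_A(\psi(v))\le CQ^m_A(v)$. Taking $v=\Ext u$ and using~\eqref{eq:NQ} proves (i) when $\psi(0)=0$. The general case follows from $N(1)\le C\sqrt\lambda$.

For (ii), apply (i) to $\psi(y,z)=yz$ and the pair $(u/\|u\|_\infty,w/\|w\|_\infty)$.

For (iii), the Sobolev case follows from $Q^m_A(v)\le A^{-\beta}\|v\|_{H^\beta}$. In the H\"older case, a compactly supported $C^\beta$ extension $v$ satisfies $\int_{\langle\omega\rangle\ge R}|\hat v|^2\le CR^{-2\beta}$ for $R\ge1$. Summing over dyadic shells gives $Q_A^m(v)\le CA^{-\beta}$ when $\beta<m$.
\end{proof}

\begin{remark}\label{rem:uniform}
For $K=K_m$ with $m\in[\beta_-,\beta_+]$, the constants in~\eqref{eq:basic} and in Lemma~\ref{lem:comp}(i),(ii) are uniform in $m$. One uses the $\gamma$ that corresponds to $\beta_-$ and a single integer $j\ge\beta_++1$. The constants in Sections~\ref{sec:flow} and~\ref{sec:mass} and in Lemma~\ref{lem:sieve} depend on $K$ only through these constants and the $\Hb$-norms of finitely many fixed polynomials. They are therefore uniform as well.
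\end{remark}

\subsection{Estimates for the Flow}\label{sec:flow}

We extend the $X_a$ to compactly supported fields on $\R^q$. More generally, we consider fields $V_1,\dots,V_k$ on $\R^l$ that are bounded together with all their derivatives. The equation $dU_r=\sum_aV_a(U_r)\circ dW_r^a(t)$ has the It\^o form
\begin{equation}\label{eq:ito}
dU_r=\sum_aV_a(U_r)\,dW^a_r(t)+\bar K(t)V_0(U_r)\,dr,
\end{equation}
where $\bar K(t)=K(t,t)$ and $V_0=\frac12\sum_a(DV_a)V_a$.

We use one consequence of It\^o's formula twice. Suppose that a positive It\^o process $Y$ has drift at most $c_1Y$ and quadratic variation rate at most $c_2Y^2$. Then for every $p\ge1$,
\begin{equation}\label{eq:super}
Y_r^p\,e^{-(c_1p+c_2p^2)r}\quad\text{is a supermartingale.}
\end{equation}

\begin{lemma}\label{lem:flow}
The flow has a version in which every $\Phi_r^t$ is a $C^1$ diffeomorphism and $\Phi^t_r(x)$ and $D\Phi^t_r(x)$ are continuous in $(r,t,x)$. It has the following properties.
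\begin{enumerate}
\item[(i)] For $p\ge1$, $\ \E|\Phi_r^t(x)-\Phi_r^{t'}(x)|^{2p}\le(2|t-t'|^{2\gamma})^p\,e^{Cp^2r}$.
\item[(ii)] Let $\Lambda_r$ be the supremum of $|D\Phi^t_{r'}(x)|$ and $|D\Phi^t_{r'}(x)^{-1}|$ over $r'\le r$, $t\in T$ and $x\in M$. Then $\E\log\Lambda_1\le C$.
\item[(iii)] For fixed $\tau$, $\Phi_{2\tau}=\Psi^{-1}\circ\Phi_\tau$, where $\Psi=(\Psi^t)_{t\in T}$ is an independent copy of $\Phi_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:basic} and the reproducing property, $\bar K\le C$ and
\begin{equation}\label{eq:holder}
\E|W_1^a(t)-W_1^a(t')|^2\le C|t-t'|^{2\gamma},\qquad|\bar K(t)-\bar K(t')|\le C|t-t'|^\gamma .
\end{equation}
Let $U$ and $U'$ solve~\eqref{eq:ito} with parameters $t,t'$ and initial points $x,x'$. Put $\delta=|t-t'|^\gamma+|x-x'|$ and $Y=\delta^2+|U-U'|^2$. By~\eqref{eq:holder}, $U-U'$ has drift at most $C\sqrt Y$ in norm and quadratic variation rate at most $CY$. So~\eqref{eq:super} gives $\E Y_r^p\le(2\delta^2)^pe^{Cp^2r}$, which proves (i). Increments in $r$ are controlled by the Burkholder inequality. Kolmogorov's theorem now gives a version of $U$ that is continuous in $(r,t,x)$, and a bound on the expected supremum of $|U|$ over any fixed compact parameter set.

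Apply this to the triple $(\Phi^t_r(x),v_r/|v_r|,\log|v_r|)$, where $v_r=D\Phi_r^t(x)v_0$ and $v_0$ is a unit tangent vector. This triple solves an equation of the form~\eqref{eq:ito}. Its vector fields do not depend on the last coordinate, and the other coordinates range over a compact manifold, so the fields have bounded extensions. This gives the continuity statement and (ii). For rational $t$, the maps $\Phi^t_r$ are almost surely diffeomorphisms with this derivative~\cite[Chapter~4]{Kunita}. The same holds for all $t$, since a $C^1$ limit of uniformly bi-Lipschitz diffeomorphisms is a diffeomorphism.

Equation~\eqref{eq:sde} has no Stratonovich drift. The inverse of its flow over $[\tau,2\tau]$ is therefore the time-$\tau$ flow driven by the reversed path $r\mapsto W_{2\tau-r}-W_{2\tau}$~\cite[Chapter~V, Section~2]{IW}. This holds for rational $t$, and hence for all $t$ by continuity. On $[0,\tau]$ the reversed path is an independent copy of $W$, which proves (iii).
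\end{proof}

The next lemma says that, as measured by $N$, the solution is on average no rougher than its initial value and the noise.

\begin{lemma}\label{lem:energy}
Let the $V_a$ be compactly supported, and let $U_r(t)$ solve~\eqref{eq:ito} from a deterministic continuous map $U_0$ with $\|U_0\|_\infty\le B$. For $0<\lambda\le1$ put $Y_r=\lambda+N(U_r)^2$. There are constants $C,C_1$, depending on $B$ and the fields, such that:
\begin{enumerate}
\item[(i)] $\E Y_r\le C(Y_0+r\lambda\Gamma)$ for $r\le1$;
\item[(ii)] for every $p\ge1$, $Y_r^p\exp(-C_1(p\Gamma+p^2)r)$ is a supermartingale.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W^a_r=\sum_jB^{a,j}_re_j$, where $(e_j)$ is an orthonormal basis of $\Hb$ and the $B^{a,j}$ are independent real Brownian motions. In the Hilbert space $(L_2(\nu),N)$,
\[
dU=\sum_{a,j}V_a(U)e_j\,dB^{a,j}+\bar KV_0(U)\,dr .
\]
Since the fields have compact support, $\|U_r\|_\infty\le C$. Lemma~\ref{lem:comp} therefore gives, for $0\le a\le k$ and every bounded $w$,
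\begin{equation}\label{eq:mult}
N(V_a(U)w)^2\le C\big(N(w)^2+Y\|w\|_\infty^2\big).
\end{equation}

Let $w$ be an independent copy of $W^1_1$. Then $\E\|w\|_\infty^2\le C$ by~\eqref{eq:holder} and Kolmogorov's theorem, and
\[
\E N(w)^2=\sum_j\frac{\lambda\mu_j}{\lambda+\mu_j}\le\lambda\Gamma .
\]
Averaging~\eqref{eq:mult} over $w$ yields $\sum_jN(V_a(U)e_j)^2\le C(\lambda\Gamma+Y)$. Since $\bar K=\E w^2$, Lemma~\ref{lem:comp}(ii) gives $N(\bar K)\le C\,\E[\|w\|_\infty N(w)]\le C\sqrt{\lambda\Gamma}$. Thus $N(\bar KV_0(U))^2\le C(\lambda\Gamma+Y)$ by~\eqref{eq:mult}. By It\^o's formula, the drift of $Y$ is
\[
2\langle U,\bar KV_0(U)\rangle_N+\sum_{a,j}N(V_a(U)e_j)^2\le C(Y+\lambda\Gamma).
\]
Its quadratic variation rate is
\[
4\sum_{a,j}\langle U,V_a(U)e_j\rangle_N^2=4\sum_a\sup_{\|h\|_{\Hb}\le1}\langle U,V_a(U)h\rangle_N^2\le CY^2 .
\]
Here we used~\eqref{eq:mult} with $N(h)^2\le\lambda\le Y$ and $\|h\|_\infty\le C$. The process $Y$ is bounded, so (i) follows from Gronwall's inequality. Since $\lambda\le Y$, the drift is at most $C(1+\Gamma)Y$, and (ii) follows from~\eqref{eq:super}.
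\end{proof}

\subsection{Verification of the Prior Mass Condition}\label{sec:mass}

We first join a constant to $f_0$ by a path of maps that are no rougher than $f_0$.

\begin{lemma}\label{lem:homotopy}
Let $\EE$ be equicontinuous, $f_0\in\EE$, $x\in M$ and $\tau>0$. There is a path $(\theta_r)_{0\le r\le\tau}$ in $\PP$ from $x$ to $f_0$, piecewise $C^1$ in the uniform norm, such that for $0<\lambda\le1$,
\[
\|\tau\dot\theta_r\|_\infty\le C,\qquad N(\theta_r)+N(\tau\dot\theta_r)\le C\big(\sqrt\lambda+N(f_0)\big).
\]
The constant does not depend on $f_0$, $x$ or $\tau$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ and a smooth map $P:\R^q\to\R^q$ that equals the nearest point projection onto $M$ within distance $3\delta$ of $M$. The constants in $M$ and the maps $t\mapsto f(vt)$, with $f\in\EE$ and $v\in[0,1]$, form a bounded equicontinuous family. This family has a finite uniform $\delta$-net consisting of polynomial maps.

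Move from $x$ to $f_0(0)$ along a shortest geodesic, and then to $f_0$ through the maps $t\mapsto f_0(vt)$. Sampling this path gives a chain $x=f^0,f^1,\dots,f^\ell=f_0$ whose consecutive terms are uniformly $\delta$-close, where $\ell$ depends only on $\EE$ and $M$. Replace $f^1,\dots,f^{\ell-1}$ by their approximations in the net, and interpolate linearly, spending time $\tau/\ell$ on each segment.

The resulting polygon $y_r$ takes values within $2\delta$ of $M$. Both $y_r$ and $\tau\dot y_r$ are uniformly bounded, and their $N$-norms are at most $C(\sqrt\lambda+N(f_0))$. Put $\theta_r=P(y_r)$, so that $\tau\dot\theta_r=DP(y_r)\,\tau\dot y_r$, and apply Lemma~\ref{lem:comp}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}(a)]
It suffices to bound $\Pb(\|\Phi_sx-f_0\|_2\le C\eps)$ from below, uniformly in $x\in M$. Put
\[
\tau=s/2,\qquad L=\eps^2/(s\lambda)\ge1+\Gamma,
\]
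and let $\theta$ be the path of Lemma~\ref{lem:homotopy}. By Lemma~\ref{lem:flow}(ii), there is a constant $\bar\Lambda>1$ with $\Pb(\Lambda_1\ge\bar\Lambda)\le1/8$. Define the stopping time $\zeta=\tau\wedge\inf\{r:\Lambda_r\ge\bar\Lambda\}$.

\medskip\noindent\emph{Step 1: a control that steers $x$ exactly to $\Phi_\tau f_0$.}
Let $Z_r=\Phi_r\theta_r$, so that $Z_0=x$ and $Z_\tau=\Phi_\tau f_0$. Let $X(y)$ be the matrix with columns $X_a(y)$. It has constant rank on $M$, so its pseudo-inverse $X^+(y)$ is smooth there, and we extend $X^+$ smoothly to $\R^q$. Put
\[
u_r(t)=X^+(Z_r(t))\,D\Phi^t_r(\theta_r(t))\,\dot\theta_r(t)\in\R^k .
\]
Since the $X_a$ span the tangent spaces, the It\^o--Wentzell formula~\cite[Section~3.3]{Kunita} gives, for each $t$,
\begin{equation}\label{eq:Z}
dZ_r=X(Z_r)\circ dW_r+X(Z_r)u_r\,dr .
\end{equation}
The process $u$ is adapted. We claim that, for every $r$ at which $\dot\theta_r$ exists,
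\begin{equation}\label{eq:u}
\|u_r\|_\infty\le C/\tau\ \text{ on }\{r\le\zeta\},\qquad
\E\big[N(u_r)^2\,1_{\{r\le\zeta\}}\big]\le C\eps^2/\tau^2 .
\end{equation}

The first bound follows from the definition of $\zeta$. For the second, fix $r$ and consider
\[
r'\longmapsto\big(\Phi_{r'}\theta_r,\ D\Phi_{r'}(\theta_r)\,\tau\dot\theta_r\big).
\]
It solves~\eqref{eq:ito} for the fields $(y,v)\mapsto(X_a(y),DX_a(y)v)$ on $\R^{2q}$, from the deterministic initial value $(\theta_r,\tau\dot\theta_r)$. Up to time $\zeta$ its values stay in a fixed ball. It therefore agrees, up to time $\zeta$, with the solution $U$ for the same fields smoothly cut off outside a larger ball. Lemmas~\ref{lem:energy}(i) and~\ref{lem:homotopy} give $\E N(U_r)^2\le C\eps^2$. On $\{r\le\zeta\}$, the function $\tau u_r$ is the image of $U_r$ under $(y,v)\mapsto X^+(y)v$. Lemma~\ref{lem:comp}(i) now proves~\eqref{eq:u}.

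\medskip\noindent\emph{Step 2: an approximate control in $\Hb$.}
In general $u_r\notin\Hb^k$, so Girsanov's theorem does not apply to it. For $r\le\zeta$, let $h_r$ be the minimizer in the definition of $N(u_r)$, and let $h_r=0$ for $r>\zeta$. This process is progressively measurable, and $\|h_r\|_{\Hb}\le C/(\tau\sqrt\lambda)$. By~\eqref{eq:u},
\begin{equation}\label{eq:h}
\E\int_0^\tau\|h_r\|_{\Hb}^2\,dr\le CL,\qquad
\tau\,\E\int_0^\zeta\|h_r-u_r\|_2^2\,dr\le C\eps^2 .
\end{equation}
Define
\[
\mathcal L=\sum_{a,j}\int_0^\tau\langle h^a_r,e_j\rangle_{\Hb}\,dB_r^{a,j}+\frac12\int_0^\tau\|h_r\|_{\Hb}^2\,dr,\qquad d\Qb=e^{-\mathcal L}\,d\Pb .
\]
Then $\E|\mathcal L|\le CL$. Since $h$ is bounded, Girsanov's theorem~\cite[Section~10.2]{DZ} shows that $\Qb$ is a probability measure under which $\widetilde W_r=W_r+\int_0^rh_{r'}\,dr'$ has the original law of $W$. Let $\widetilde Z_r$ be the solution of~\eqref{eq:sde} driven by $\widetilde W$ and started at $x$. The law of $\widetilde Z_\tau$ under $\Qb$ is the law of $\Phi_\tau x$ under $\Pb$.

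Under $\Pb$, the process $\widetilde Z$ solves~\eqref{eq:Z} with $h$ in place of $u$. Fix $t$ and write $\Delta_r=\widetilde Z_r(t)-Z_r(t)$. We decompose
\[
X(\widetilde Z)h-X(Z)u=X(\widetilde Z)(h-u)+\big(X(\widetilde Z)-X(Z)\big)u .
\]
By It\^o's formula and the first bound in~\eqref{eq:u}, the drift of $|\Delta_r|^2$ before time $\zeta$ is at most
\[
\frac C\tau|\Delta_r|^2+C|\Delta_r|\,|h_r(t)-u_r(t)|\le\frac C\tau|\Delta_r|^2+\tau|h_r(t)-u_r(t)|^2 .
\]
Apply Gronwall's inequality to $\E|\Delta_{r\wedge\zeta}|^2$ on $[0,\tau]$, integrate over $t$, and use~\eqref{eq:h}. This gives
\[
\E\|\widetilde Z_\zeta-Z_\zeta\|_2^2\le C\eps^2 .
\]

\medskip\noindent\emph{Step 3: a ball that is reached from both $x$ and $f_0$.}
Lemma~\ref{lem:energy}(i) gives $\E N(\Phi_\tau f_0)^2\le C\eps^2$. By Markov's inequality, for a large enough constant $C$ the event
\[
\GG=\big\{\Lambda_\tau<\bar\Lambda,\quad\|\widetilde Z_\zeta-Z_\zeta\|_2\le C\eps,\quad\mathcal L\le CL,\quad N(\Phi_\tau f_0)\le C\eps\big\}
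\]
has probability at least $1/2$. On $\GG$ we have $\zeta=\tau$. By Lemma~\ref{lem:cover} and the pigeonhole principle, there is a deterministic $z\in L_2(\nu;\R^q)$ such that
\[
\GG'=\GG\cap\{\|\Phi_\tau f_0-z\|_2\le C\eps\}\quad\text{satisfies}\quad\Pb(\GG')\ge\tfrac12e^{-3q\Gamma}\ge e^{-CL}.
\]
On $\GG'$, all the maps $(\Phi_\tau^t)^{-1}$ are $C$-Lipschitz, $\|\widetilde Z_\tau-z\|_2\le C\eps$, and $d\Qb/d\Pb\ge e^{-CL}$. Therefore
\begin{align}
\Pb\big(\|\Phi_\tau f_0-z\|_2\le C\eps\ \text{ and all }(\Phi^t_\tau)^{-1}\text{ are $C$-Lipschitz}\big)&\ge e^{-CL},\label{eq:back}\\
\Pb\big(\|\Phi_\tau x-z\|_2\le C\eps\big)=\Qb\big(\|\widetilde Z_\tau-z\|_2\le C\eps\big)\ge\Qb(\GG')&\ge e^{-CL}.\label{eq:forw}
\end{align}

\medskip\noindent\emph{Step 4: the two halves meet.}
Write $\Phi_s=\Psi^{-1}\circ\Phi_\tau$ as in Lemma~\ref{lem:flow}(iii). By independence, with probability at least $e^{-CL}$ the event in~\eqref{eq:back} holds for $\Psi$ and the event in~\eqref{eq:forw} holds for $\Phi_\tau$. In that case
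\[
\|\Phi_sx-f_0\|_2=\|\Psi^{-1}(\Phi_\tau x)-\Psi^{-1}(\Psi f_0)\|_2\le C\|\Phi_\tau x-\Psi f_0\|_2\le C\eps .\qedhere
\]
\end{proof}

When $\lambda=1/(ns)\le1$, Theorem~\ref{thm:ball}(a) reads
\begin{equation}\label{eq:PM}
\Pi_{K,s}\big(\|f-f_0\|_2\le C\eps\big)\ge e^{-Cn\eps^2},\qquad\eps^2=N_\lambda(f_0)^2+\lambda+\Gamma(\lambda)/n .
\end{equation}
Together with Lemma~\ref{lem:criteria}(ii), this proves Corollary~\ref{cor:oracle}.

\subsection{Verification of the Sieve Condition and Conclusion of Theorem~\ref{thm:rate}}\label{sec:end}

Take $m=\beta$, $s=s_n$ and $\eps_n=\eps_n(\beta)$. Put
\[
\lambda=1/(ns)=\eps_n^2,\qquad p=1/s=n\eps_n^2 .
\]
Then $\Gamma\le Cp$ by~\eqref{eq:basic}, and $N(f_0)\le C\eps_n$ on $\HH^\beta(B)$. Hence~\eqref{eq:PM} gives (PM).

Apply Lemma~\ref{lem:energy}(ii) to $\Phi_rx$. Here $Y_0\le C\lambda$ and $(p\Gamma+p^2)s\le Cp$, so $\E N(\Phi_sx)^{2p}\le(C\lambda)^p$ uniformly in $x$. By Markov's inequality,
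\begin{equation}\label{eq:tailN}
\Pi_{K,s}\big(N(f)>R\eps_n\big)\le(C/R)^{2p}\qquad\text{for all }R>0 .
\end{equation}

Since $p^2s=p$, Lemma~\ref{lem:flow}(i) bounds the $L_{2p}(\Pb)$ norm of $\Phi^t_s(x)-\Phi_s^{t'}(x)$ by $C|t-t'|^\gamma$. Dyadic chaining then bounds the $L_{2p}(\Pb)$ norm of $\|\Phi_sx\|_{C^{\gamma/2}}$ by $C\sum_{j\ge0}2^{jd/(2p)-j\gamma/2}$. This sum is bounded uniformly over $p\ge2d/\gamma$. Thus, for large $n$,
\begin{equation}\label{eq:tailH}
\Pi_{K,s}\big(\|f\|_{C^{\gamma/2}}>R\big)\le(C/R)^{2p}.
\end{equation}

Given $b$, let $\Sc_n=\{f:N(f)\le R\eps_n,\ \|f\|_{C^{\gamma/2}}\le R\}$, where $R$ is a large constant depending on $b$. Then~\eqref{eq:tailN}, \eqref{eq:tailH} and Lemma~\ref{lem:cover} give (S). Lemma~\ref{lem:criteria}(i) proves the contraction in $d_2$, and shows that the posterior concentrates on $\Sc_n$.

For $f\in\Sc_n$ and $f_0\in\HH^\beta(B)$, the difference $u=f-f_0$ lies in a fixed ball of $C^{\gamma/2}$. So $|u|\ge\|u\|_\infty/2$ on a set of measure at least $c\|u\|_\infty^{2d/\gamma}$, which implies $\|u\|_\infty\le C\|u\|_2^{\gamma/(\gamma+d)}$. This gives contraction in $d_\infty$ at rate $\eps_n^{\gamma/(\gamma+d)}$ and completes the proof.\qed

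\section{Proof of Theorem~\ref{thm:adapt}}\label{sec:adapt}

In this section $\eps_n=\eps_n(\beta)$ and $L=n\eps_n^2=n^{d/(2\beta+d)}$.

\subsection{The Fixed Mixture}

Choose a rational $m$ with $\max(\beta,d/2)<m<\beta+d/2$, and put $A=n^{1/(2\beta+d)}$. Let $s$ be the smallest number of the form $2^{-j}$, $j\ge0$, that is at least $A^{2(m-\beta)-d}$. Then $\lambda=1/(ns)$ lies in $[A^{-2m}/2,A^{-2m}]$. By~\eqref{eq:basic} and Lemma~\ref{lem:comp}(iii),
\begin{equation}\label{eq:tuned}
N_\lambda(f_0)^2+\lambda+\Gamma(\lambda)/n\le C\big(A^{-2\beta}+A^d/n\big)\le C\eps_n^2\qquad\text{for }f_0\in\EE .
\end{equation}
The index $\iota_0$ of this pair $(m,s)$ has weight $w_{\iota_0}\ge c(\log n)^{-4}$. So~\eqref{eq:PM} gives (PM) for $\Pi_{\rm mix}$, and Lemma~\ref{lem:criteria}(ii) proves part (a) for large $n$. The remaining values of $n$ are covered by enlarging $C$, since $d_2$ is bounded.

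\subsection{The Reweighted Mixture}

If $\|f-f_0\|_2\le C\eps_n$, then $N_{\iota_0}(f)\le N_{\iota_0}(f_0)+C\eps_n$. By~\eqref{eq:tuned}, such an $f$ satisfies $\Gamma_{\iota_0}+nN_{\iota_0}(f)^2\le CL$. Before normalization, $\widetilde\Pi_n$ therefore gives this ball mass at least $e^{-C_0L}$, for some $C_0$. The normalizing constant lies in $[e^{-C_0L},1]$, and (PM) follows.

Given $b$, put $b'=b+C_0+1$ and
\[
\Sc_n=\bigcup_{\iota:\ w_\iota\ge e^{-2b'L},\ \Gamma_\iota\le b'L}\big\{f:nN_\iota(f)^2\le b'L\big\}.
\]
The union has at most $e^{2b'L}$ terms. The bound in Lemma~\ref{lem:cover} depends on the kernel only through $\Gamma$, so $\Sc_n$ is covered by $e^{(2+3q)b'L}$ balls of radius $2\sqrt{b'}\,\eps_n$.

The indices with $w_\iota<e^{-2b'L}$ have total weight at most $e^{-b'L}\sum_\iota\sqrt{w_\iota}\le Ce^{-b'L}$. For every other index, the reweighting factor is at most $e^{-b'L}$ on $\Sc_n^c$. Hence $\widetilde\Pi_n(\Sc_n^c)\le Ce^{(C_0-b')L}\le e^{-bL}$ for large $n$. This is (S), and Lemma~\ref{lem:criteria}(i) proves part (b).

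\subsection{The Homogeneous Case}

Components of $\overline\Pi_n$ with $m>\beta$ can have $1/s\ll L$. For them,~\eqref{eq:tailN} is too weak to give (S). We obtain a better sieve by writing the flow as a product of smooth factors.

\begin{lemma}\label{lem:sieve}
In the homogeneous case there is a constant $C_2$ with the following property. For $s,\lambda\in(0,1]$ and every integer $R\ge C_2(1+s\Gamma)$, there is a union $\Sc$ of at most $e^{CR\Gamma}$ balls of radius $CR\sqrt\lambda$ such that
\[
\Pi_{K,s}(\Sc^c)\le\exp\big(-R^2/(2C_2s)\big).
\]
\end{lemma}

\begin{proof}
We have $\Phi^t_r(x)=g_r(t)x$, where $g_r(t)\in G$ solves
\begin{equation}\label{eq:g}
dg_r(t)=\sum_aJ_ag_r(t)\circ dW^a_r(t),\qquad g_0=I .
\end{equation}
After cutting off these linear fields away from $G$, Lemma~\ref{lem:energy} applies to $Y_r=\lambda+N(g_r)^2$, and $Y_0\le C\lambda$. Let $\tau_1\in(0,\infty]$ be the first time at which $Y_r=eY_0$. Optional stopping gives
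\[
\E e^{-\vartheta\tau_1}\le e^{-p},\qquad\text{where }\vartheta=C_1(p\Gamma+p^2),\ p\ge1 .
\]
On $\{\tau_1<\infty\}$, the process $g_{\tau_1+r}\,g_{\tau_1}^{-1}$ solves~\eqref{eq:g} with the shifted noise. It is therefore a copy of $g$, independent of the past. Define $\tau_2$ from this copy in the same way, and continue. Then
\[
\Pb(\tau_1+\dots+\tau_R\le s)\le e^{\vartheta s-pR}.
\]
Take $C_2=4C_1$ and $p=R/(C_2s)\ge1$. Then $\vartheta s\le pR/2$, so this probability is at most $\exp(-R^2/(2C_2s))$.

Outside this event, $g_s$ is a pointwise product of $R$ elements of
\[
\mathcal B=\{g\in C(T,G):N(g)^2\le eY_0\},
\]
some of which may equal $I$. By Lemma~\ref{lem:cover}, $\mathcal B$ contains a $C\sqrt\lambda$-net of size at most $e^{C\Gamma}$. So does the set of constant maps into $M$, on which $N\le C\sqrt\lambda$. Since all the matrices are orthogonal,
\[
\|g^R\cdots g^1x-\bar g^R\cdots\bar g^1\bar x\|_2\le C\sum_{i=1}^R\|g^i-\bar g^i\|_2+|x-\bar x| .
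\]
We take for $\Sc$ the union of the balls of radius $CR\sqrt\lambda$ centered at products of net points.
\end{proof}

We now prove part (c). By Remark~\ref{rem:uniform}, all constants are uniform in $m$. For the component of order $m$, put $s=1/L_m$ and $\lambda=1/(ns)=L_m/n$. Then $\Gamma\le CL_m$ by~\eqref{eq:basic}.

Let $m_0$ be the largest grid point not exceeding $\beta$. Since $\beta-m_0\le1/\log n$, we have $L_{m_0}\asymp L$. Also $\|f_0\|_{H^{m_0}}\le B$, so $N_\lambda(f_0)\le B\sqrt\lambda$ for this component. For large $n$, the normalizing constant $\sum_me^{-L_m}$ lies in $[e^{-C_0L},1]$ for some $C_0$. Hence~\eqref{eq:PM}, applied to the component $m_0$, gives (PM).

Given $b$, put $b'=b+C_0+1$. For each $m$ with $L_m\le b'L$, apply Lemma~\ref{lem:sieve} with $R=\lceil C_3\sqrt{b'L/L_m}\,\rceil$. If $C_3$ is a large constant, the hypothesis of the lemma holds and the exceptional probability is at most $e^{-b'L}$. The radius of the balls and the logarithm of their number are bounded by
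\[
CR\sqrt{L_m/n}\le C\sqrt{b'}\,\eps_n\qquad\text{and}\qquad CRL_m\le C\sqrt{b'LL_m}\le Cb'L ,
\]
respectively. Let $\Sc_n$ be the union of these $O(\log n)$ sets. Every other component has unnormalized weight below $e^{-b'L}$. Therefore $\overline\Pi_n(\Sc_n^c)\le C(\log n)\,e^{(C_0-b')L}\le e^{-bL}$ for large $n$. This is (S), and Lemma~\ref{lem:criteria}(i) completes the proof.\qed

\section{Proofs of Theorem~\ref{thm:ball}(b) and Proposition~\ref{prop:wrapped}}\label{sec:sharp}

\subsection{Sharpness of the Small Ball Estimate}

Apply Theorem~\ref{thm:ball}(a) with $\lambda=A^{-2m}$, $A\ge1$. By~\eqref{eq:basic} and Lemma~\ref{lem:comp}(iii), $\eps\le CA^{-\alpha}$ and $\eps^2/(s\lambda)\le CA^d/s$. For fixed $s$, this gives $-\log\Pi_{K,s}(\|f-f_0\|_2\le\delta)=O(\delta^{-d/\alpha})$.

For the reverse bound, we split off a part of the noise that acts independently on small cubes. Divide $T$ into $A^d$ cubes $Q$ with side $1/A$ and lower corners $t_Q$, where $A$ is an integer. Fix $\psi\in C_c^\infty((0,1)^d)$ equal to one on $[1/4,3/4]^d$, and put
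\[
e_Q(t)=c_0A^{-\alpha}\psi\big(A(t-t_Q)\big).
\]
These functions have disjoint supports. By scaling for integer orders and interpolation, $\|\sum_Qy_Qe_Q\|_{\Hb}^2\le\sum_Qy_Q^2$ if $c_0\le1$ is a small enough constant. It follows that $K-\sum_Qe_Q\otimes e_Q$ is a covariance kernel. We may therefore write $W=W'+W''$, where $W''^{\,a}_r=\sum_Qe_QB^{a,Q}_r$ and the real Brownian motions $B^{a,Q}$ are independent of each other and of $W'$.

Let $g$ and $g'$ solve~\eqref{eq:g} with the noises $W$ and $W'$, and put $\tilde g=(g')^{-1}g$. For $t\in Q$, the Stratonovich product rule gives
\[
d\tilde g_r(t)=e_Q(t)\sum_aJ_a'(r,t)\,\tilde g_r(t)\circ dB_r^{a,Q},\qquad J'_a=(g')^{-1}J_ag' .
\]
The $J_a'$ form an orthonormal basis of the Lie algebra, and they have zero covariation with the $B^{a,Q}$. The It\^o correction therefore involves only $\sum_a(J'_a)^2=\sum_aJ_a^2$.

Condition on $W'$ and $\xi$. The restrictions of $\tilde g$ to different cubes are then independent. By L\'evy's characterization, $\tilde g_r(t)$ is, for each $t\in Q$, a BM on $G$ run at speed $e_Q(t)^2$. Let $Q'$ be the concentric subcube of $Q$ with half the side. For $t\in Q'$, the point $\tilde g_s(t)\xi$ has the heat kernel distribution of the normal metric at time $v=c_0^2sA^{-2\alpha}\le1$. Its density is at most $Cv^{-D/2}$. Moreover,
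\[
|g_s(t)\xi-f_0(t)|=|\tilde g_s(t)\xi-g_s'(t)^{-1}f_0(t)| .
\]
Hence, for a small constant $c_1$, this distance is at most $c_1\sqrt v$ with conditional probability at most $1/4$.

By Fubini's theorem and Markov's inequality, with conditional probability at least $1/2$ the distance exceeds $c_1\sqrt v$ on at least half of $Q'$. By Hoeffding's inequality, this happens for at least a quarter of the cubes, except with probability at most $e^{-A^d/8}$. Consequently
\[
\Pi_{K,s}\big(\|f-f_0\|_2\le c\sqrt s\,A^{-\alpha}\big)\le e^{-A^d/8}.
\]
Taking $A=\lfloor(c\sqrt s/\delta)^{1/\alpha}\rfloor$ completes the proof of Theorem~\ref{thm:ball}(b).\qed

\subsection{The Obstruction for Wrapped Gaussian Processes}

Since $T$ is contractible, $\rho(t)=O(t)x_0$ for a point $x_0$ and a smooth map $O:T\to SO(3)$. Rotating by $O(t)^{-1}$, we may assume that $\rho\equiv x_0$. Let $f_0$ be a smooth map that sends a closed disc $\Omega\subset T$ diffeomorphically onto the closed hemisphere centered at $-x_0$.

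Let $w$ be any continuous tangent field at $x_0$, and put $f=\exp_{x_0}w$. Suppose that $d_\infty(f,f_0)<\pi/2$. Then $f$ omits $x_0$ on $\Omega$, so $w$ does not vanish there. Hence $w/|w|$, as a map from $\partial\Omega$ to the equator, has degree zero. On the other hand, $f=\cos|w|\,x_0+\sin|w|\,w/|w|$, so on $\partial\Omega$,
\[
0<\langle f,f_0\rangle=\sin|w|\ \langle w/|w|,f_0\rangle .
\]
Thus $\langle w/|w|,f_0\rangle$ has constant sign on $\partial\Omega$, and $w/|w|$ is homotopic there to $f_0$ or $-f_0$. Its degree is then $\pm1$, a contradiction. We conclude that $d_\infty(f,f_0)\ge\pi/2$.

The function $t\mapsto\dist_M(f(t),f_0(t))$ has Lipschitz constant at most $C(1+\|w\|_{C^1})$, and it reaches $\pi/2$. As $d=2$, this gives $d_2(f,f_0)\ge c/(1+\|w\|_{C^1})$. By Fernique's theorem,
\[
\varphi(\delta):=-\log\Pi\big(d_2(f,f_0)\le\delta\big)\ge c_1\delta^{-2}\qquad\text{for small }\delta .
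\]
If $\varphi(\delta)=\infty$ for some $\delta>0$, the proposition is immediate. Otherwise, $\varphi(\delta)-\varphi(2\delta)\ge c_1\delta^{-2}/2$ for infinitely many $\delta=2^{-j}$. Indeed, if this failed, summation would give $\varphi(2^{-j})\le C+\frac23c_14^j$.

For such $\delta$, take $n=\lfloor c_2\delta^{-4}\rfloor$, and let $\ell_n(f)$ be the log-likelihood ratio of $f$ against $f_0$. By Lemma~\ref{lem:div}, the $\Pi$-average of $\ell_n$ over $\{d_2(f,f_0)\le2\delta\}$ has mean at least $-Cn\delta^2$ and variance at most $Cn\delta^2$. The inequalities of Jensen and Chebyshev give
\[
\int e^{\eta\ell_n}\,d\Pi\ge e^{-\varphi(2\delta)-Cn\delta^2}
\]
with probability at least $1-C/(n\delta^2)$. Since $\E_{f_0}e^{\eta\ell_n(f)}\le1$ for every $f$,
\[
\E_{f_0}\Pi^{(\eta)}\big(d_2(f,f_0)\le\delta\mid\DD_n\big)\le\exp\big((Cc_2-c_1/2)\delta^{-2}\big)+\frac C{n\delta^2}.
\]
The right-hand side tends to zero if $c_2$ is small. Since $\delta\asymp n^{-1/4}$, this proves Proposition~\ref{prop:wrapped}.\qed

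\section{Extensions of the Regression Framework}\label{sec:ext}

The noise model enters the proofs of Theorems~\ref{thm:rate} and~\ref{thm:adapt} only through Lemma~\ref{lem:div}. This gives two extensions.

\subsection{Unknown Variance $\sigma^2$}

Let $\sigma^2$ lie in a known compact interval $I\subset(0,\infty)$. Give it an independent prior whose density on $I$ is bounded below by a positive constant.

The map $(x,v)\mapsto p_v(x,\cdot)$ is injective on $M\times I$. Indeed, if $p_v(x,\cdot)=p_{v'}(x',\cdot)$ with $v<v'$, then injectivity of the heat semigroup would make $\delta_x$ equal to the smooth density $p_{v'-v}(x',\cdot)$. The case $v=v'$ was treated in Lemma~\ref{lem:div}. The map is also an immersion. If its derivative vanishes in a direction $(y,a)$, then $d\phi_x(y)+\frac a2\Delta\phi(x)=0$ for all eigenfunctions $\phi$. The same then holds for all smooth $\phi$, so $y=0$ and $a=0$.

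Lemma~\ref{lem:div} therefore holds with $\|f-f_0\|_2^2+|v-\sigma^2|^2$ on the right. The additional parameter multiplies the prior mass in (PM) by at least $c\eps_n$, and the covering number in (S) by at most $C/\eps_n$. Since $\log(1/\eps_n)=o(n\eps_n^2)$, both theorems remain valid.

\subsection{Other Noise Distributions}

The proof of Lemma~\ref{lem:div} applies to any smooth positive family of densities $p(x,\cdot)$ on $M$ for which $x\mapsto p(x,\cdot)$ is injective and has nonsingular Fisher information. Both theorems hold for such a family. An example is the von Mises--Fisher family on a sphere with known positive concentration.

\section{Conclusion}\label{sec:concl}

Brownian motion on the space of maps turns a kernel of Mat\'ern type into a prior for functions with values in any compact manifold. We showed that this prior satisfies the Gaussian lower bound for the mass of $L_2$ balls, and deduced minimax and adaptive contraction rates. Three questions remain open.

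\subsection{The Ordinary Posterior of a Fixed Prior}

Our results for $\eta=1$ use priors that depend on $n$. We do not know whether Corollary~\ref{cor:oracle} or Theorem~\ref{thm:adapt}(a) holds for $\eta=1$. On a general manifold, Lemma~\ref{lem:energy} gives only log-normal tails for $N$, and these do not yield (S) when $sn\eps_n^2\to\infty$.

\subsection{The Optimal $L_\infty$ Rate}

The exponent $\kappa$ in Theorem~\ref{thm:rate} comes from interpolation, and we do not claim that it is optimal. Sharp uniform rates and the coverage of credible bands would require a finer description of the posterior.

\subsection{Analytic Kernels}

Step~2 in the proof of Theorem~\ref{thm:ball}(a) needs nonlinear functions of the sample paths to be well approximated in $\Hb$. Lemma~\ref{lem:comp} provides this for kernels of finite order. Our argument does not cover the squared exponential kernel.

\end{document}
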